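# Local Monotonicity by Splitting Values in Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwisthout, Bodlaender and Tel asked when the values of the variables in a probabilistic network can be ordered so that every arc is monotone. Often no such ordering exists. We study what happens if a value may be split into copies that take different places in the ordering, provided that merging the copies restores every table exactly. Our main result is that a finite irreducible Markov chain arises in this way from a finite, time-homogeneous, stochastically monotone chain if and only if one of its states has a positive holding probability. As a consequence, every finite irreducible chain in continuous time is a lumping of a monotone one. We also consider networks with at most one parent and at most $k$ values per variable, in which any two rows of a table share probability mass at least $\varepsilon>0$. There, all arcs can be made monotone with a number of values that depends on $k$ and $\varepsilon$ only. The overlap cannot be dropped, and with several parents exponentially many values may be needed, even in polytrees whose probabilities are bounded away from zero. The constants in our constructions are large.

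## 1 Introduction

An arc of a probabilistic network is *isotone* if higher values of the parent make higher values of the child more likely, and *antitone* if they make them less likely. Arcs of these two kinds are the basis of qualitative reasoning [Wel90] and of local methods for verifying that a network is monotone [vdGBF04]. A Markov chain with an isotone transition table is called *stochastically monotone* [Dal68, KK77]. Such chains have a dual [Sie76], and they can be sampled exactly by following just two trajectories [PW96].

All of this requires an ordering of the values, and many variables come without one. Kwisthout, Bodlaender and Tel [KBT08] therefore treated the orderings as something to be chosen. They gave an algorithm, exponential in the treewidth, that decides whether all arcs can be made monotone. They also proved that maximizing the number of monotone arcs is NP-hard and APX-hard. Their work leads to a further question. If no ordering succeeds, is that due to the process being modelled, or only to the sets of values that were chosen to describe it?

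Table 1 gives an example. The chain on the left moves to a uniformly random state with probability $3/4$, and otherwise takes one step along the cycle $x\to y\to z\to x$. A cycle of length three neither preserves nor reverses any ordering, so no ordering of the states makes this chain monotone. On the right, $x$ has been split into a lowest value $x_1$ and a highest value $x_2$. The new table is isotone. An observer who cannot tell $x_1$ from $x_2$ sees exactly the old chain.

$$
\begin{array}{c|ccc} & x&y&z\\ \hline x&1/4&1/2&1/4\\ y&1/4&1/4&1/2\\ z&1/2&1/4&1/4\end{array}
\qquad\qquad
\begin{array}{c|cccc} & x_1&y&z&x_2\\ \hline x_1&1/4&1/2&1/4&0\\ y&1/4&1/4&1/2&0\\ z&1/4&1/4&1/4&1/4\\ x_2&0&1/2&1/4&1/4\end{array}
$$

*Table 1: A chain without a monotone ordering, and an isotone refinement*

We determine exactly which finite irreducible chains can be made isotone like this with finitely many values: **those in which some state can be followed by itself** (Theorem 12). Thus, up to merging of values, stochastic monotonicity imposes just this one restriction. For networks with one parent per variable and overlapping rows, we show that a bounded number of values suffices, however large the network is (Theorem 8).

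The difficulty lies in keeping the number of values bounded. An arc is easily made isotone by letting the child record the value of its parent and ordering lexicographically. Along a path, this multiplies the number of values at every step, and for a Markov chain it never ends.

Splitting values is an established operation. It is a form of the internal refinement of Chang and Fung [CF90], and its inverse is the lumping of Kemeny and Snell [KS60]. We know of no earlier result on which chains are lumpings of finite monotone chains. The closest results known to us are not probabilistic. Higgins [Hig95] showed that not every finite aperiodic semigroup divides a semigroup of order-preserving maps. We avoid this kind of obstacle by applying different maps to different copies of a value. Boyle's factor theorem [Boy83] implies that an irreducible shift of finite type is a factor of some full shift exactly when it has a fixed point. That theorem involves neither orderings nor probabilities, but we borrow from it, and from Krieger [Kri82], the idea of placing markers and treating periodic stretches separately.

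Section 2 defines refinements and lifts. Section 3 develops the basic construction and applies it to trees. The characterization for Markov chains is proved in Section 4. Section 5 treats general networks and lower bounds, and Section 6 concludes.

## 2 Preliminaries

A network $\mathcal B=(\mathbf G,\Gamma)$ consists of an acyclic directed graph and a conditional probability table for each variable. The finite set of values of a variable $X$ is $\Omega(X)$. Throughout, $k$ is an upper bound on $|\Omega(X)|$ in the given network. A *table* from $S$ to $S'$ is a stochastic matrix with rows indexed by $S$ and columns by $S'$.

### 2.1 Local monotonicity

**Definition 1 (isotone table).** Let $Q$ be a table between totally ordered sets, and let $F(j\mid i)=\sum_{l\le j}Q(i,l)$. We call $Q$ *isotone* if $F(j\mid i)$ is nonincreasing in $i$ for every $j$, and *antitone* if it is nondecreasing in $i$ for every $j$. An arc $(X,Y)$ is isotone (antitone) if the table from $X$ to $Y$ is isotone (antitone) for every configuration of the other parents of $Y$. A network whose arcs are all of these two kinds is *locally monotone*.

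We use two standard equivalent conditions (see [KK77, FM01]). First, $Q$ is isotone exactly when it maps nondecreasing column vectors to nondecreasing column vectors. Second, $Q$ is isotone exactly when $Q(i,j)=\Pr(\theta(i)=j)$ for some random nondecreasing map $\theta$. To obtain $\theta$, apply the quantile functions of all rows to one uniform random number. Products, convex combinations and block-diagonal arrangements of isotone tables are isotone.

### 2.2 Refinements

An ordered set of copies of values is conveniently written as a word. In Table 1 the word is $xyzx$. The *positions* $1,\dots,|c|$ of a word $c$ are the new values, and the letter $c(i)$ is the *label* of position $i$.

**Definition 2 (refinement).** A *refinement* of $\mathcal B$ is a network on the same graph in which each variable $X$ ranges over the positions of a nonempty word $c_X$ over $\Omega(X)$. For every variable $Y$ with parents $X_1,\dots,X_d$, the new table $\Pr'$ must satisfy
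$$\sum_{j:\,c_Y(j)=y}\Pr{}'(j\mid i_1,\dots,i_d)=\Pr\big(y\mid c_{X_1}(i_1),\dots,c_{X_d}(i_d)\big)$$
for all $y,i_1,\dots,i_d$. The *size* of the refinement is $\max_X|c_X|$. It is *isotone* if all arcs are isotone for the natural ordering of the positions.

By induction along a topological ordering, the labels in a refinement have the joint distribution of $\mathcal B$.

### 2.3 Lifts

**Definition 3 (lift).** Let $P$ be a table from $S$ to $S'$, and let $u$ and $v$ be words over $S$ and $S'$. A *lift* of $P$ from $u$ to $v$ is an isotone table $Q$ from the positions of $u$ to those of $v$ such that
$$\sum_{j:\,v(j)=y}Q(i,j)=P(u(i),y)\qquad\text{for all } i,y.$$
We write $u\xrightarrow{P}v$ if a lift exists.

The word $v^r$ consists of $r$ copies of $v$. A *run* is a maximal stretch of equal consecutive letters.

**Lemma 4.** *Suppose that $u\xrightarrow{P}v$.*

1. *If $u'$ is a subsequence of $u$, then $u'\xrightarrow{P}v$.*
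2. *If $v$ has at most $r$ runs and every letter of $v$ occurs in the word $E$, then $u\xrightarrow{P}E^r$.*

*Proof.* For the first part, delete rows of the lift. For the second, send the $i$th run of $v$ to a position with the same label in the $i$th copy of $E$. This map is nondecreasing and preserves labels. Compose the lift with it. □

We refer to the second operation as *repacking*.

## 3 Tree Networks

A *tree network* is one in which each variable has at most one parent. To refine it, we need words with $c_X\xrightarrow{P}c_Y$ for every arc $(X,Y)$ with table $P$. We first show how to lift a table so that the word becomes only slightly longer, while its number of runs drops. After enough steps, repacking restores the original length.

### 3.1 Spreading a word

A *random map* for a table $P$ from $S$ to $S'$ is a distribution $p$ on maps $f:S\to S'$ such that $f(x)$ has distribution $P(x,\cdot)$ for every $x$. An example is the *product map*, given by $p(f)=\prod_xP(x,f(x))$. There are at most
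$$m=k^k$$
maps, and we list them in a fixed order. A map is applied to a word letter by letter.

**Definition 5 (spread).** Fix a positive integer $M$. The *spread* $V^{[p]}$ of a nonempty word $V$ is the concatenation, over all maps $f$, of the words $f(V)^{\lceil Mp(f)\rceil}$.

The next lemma uses the random offset of systematic sampling [Mad49].

**Lemma 6.** *If $p$ is a random map for $P$, then $V^{Mr}\xrightarrow{P}(V^{[p]})^{r+1}$ for every integer $r\ge1$.*

*Proof.* Divide $[0,M)$ into consecutive half-open intervals of lengths $Mp(f)$. Divide the interval of $f$ into $\lceil Mp(f)\rceil$ half-open pieces of length at most one. Repeat this pattern periodically on $[0,(r+1)M)$. From left to right, the pieces correspond to the blocks $f(V)$ of which $(V^{[p]})^{r+1}$ is composed.

Draw $\xi$ uniformly from $[0,M)$. For $0\le e<Mr$, send copy number $e$ of $V$, position by position, to the block whose piece contains $\xi+e$. No piece contains two of these points, so the resulting map on positions is increasing. For each $e$, the point $\xi+e$ is uniform modulo $M$. Hence it lies in a piece of $f$ with probability $p(f)$. A position with label $x$ therefore receives a label with distribution $P(x,\cdot)$. □

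### 3.2 Counting runs

A *weight* on an alphabet is a function $w$ on pairs of letters with $w(x,x)=0$ and $\frac12\le w(x,y)\le1$ for $x\ne y$. Assume that each alphabet carries a weight. A distribution $p$ on maps is *$\rho$-contracting* if
$$\sum_fp(f)\,w(f(x),f(y))\le\rho\,w(x,y)\qquad\text{for all }x,y.$$
The *cost* of a nonempty word $V$ is
$$\Psi(V)=1+\sum_{i=1}^{|V|}w\big(V(i),V(i+1)\big),$$
where $V(|V|+1)$ means $V(1)$.

**Lemma 7.** *For $r\geq1$, the word $V^r$ has at most $2r\Psi(V)$ runs. If $p$ is $\rho$-contracting, then $\Psi(V^{[p]})\le(\rho M+2m)\Psi(V)$.*

*Proof.* Write $\Phi=\Psi-1$. At most $2\Phi(V)$ cyclically adjacent pairs of $V$ have different letters. So $V^r$ has at most $2r\Phi(V)+1$ runs. For the same reason, $\Phi(f(V))\le2\Phi(V)$ for every $f$.

The spread consists of at most $m$ powers of words $f(V)$, and each junction between these powers contributes at most one to its cost. Therefore
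$$\Phi(V^{[p]})\le\sum_f\big(Mp(f)+1\big)\Phi(f(V))+m\le(\rho M+2m)\Phi(V)+m .$$
The claim follows since $m+1\le 2m$. □

### 3.3 Refining a tree

A table has *overlap* $\varepsilon$ if $\sum_y\min\{P(x,y),P(x',y)\}\ge\varepsilon$ for all rows $x,x'$. This holds, for instance, if all its entries are at least $\varepsilon$.

**Theorem 8.** *For all $k$ and $0<\varepsilon\le1$ there is a number $N(k,\varepsilon)$ with the following property. Every tree network with at most $k$ values per variable, whose tables have overlap $\varepsilon$, has an isotone refinement of size at most $N(k,\varepsilon)$.*

*Proof.* Give weight one to all pairs of distinct letters, and put $\gamma=\varepsilon^2/k$. Under the product map of a table $P$, two distinct values $x,x'$ have the same image with probability
$$\sum_yP(x,y)P(x',y)\ge\sum_y\min\{P(x,y),P(x',y)\}^2\ge\gamma .$$
So the product map is $(1-\gamma)$-contracting. Take $M=\lceil4m/\gamma\rceil$. By Lemma 7, spreading multiplies the cost by at most $(1-\gamma/2)M$.

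Choose $L\ge1$ with $10(k+1)(1-\gamma/2)^L\le1$. Put $r_0=M^L$ and $r_{a+1}=\lceil r_a/M\rceil+1$. By induction, $r_a\le M^{L-a}+4$ for $a\le L$.

The *age* of a variable is its depth modulo $L$. Let $E_Y$ list each value of $Y$ once. For $Y$ of age $a$ we set $c_Y=V_Y^{r_a}$. Here $V_Y=E_Y$ if $a=0$. Otherwise $V_Y=V_X^{[p]}$, where $X$ is the parent of $Y$ and $p$ is the product map of its table. A root $Y$ places its prior on the first copy of $E_Y$.

Consider an arc $(X,Y)$ with table $P$, where $X$ has age $a$. Lemmas 6 and 4 give
$$c_X\xrightarrow{P}(V_X^{[p]})^{r_{a+1}} .$$
If $a+1<L$, the word on the right is $c_Y$. If $a+1=L$, then $r_L\le5$, and by Lemma 7 the word has at most
$$10(k+1)(1-\gamma/2)^LM^L\le r_0$$
runs. Repacking gives $c_X\xrightarrow{P}E_Y^{r_0}=c_Y$.

Finally, a variable of age $a$ has $|c_Y|\le r_a\,k(M+m)^a\le5k(M+m)^L$. □

The bound does not depend on the depth of the tree or on the number of children of a variable.

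## 4 Markov Chains

In a time-homogeneous chain, we want the same word and the same table at every time. This gives the following problem.

**Isotone Refinement of a Chain**
**Instance:** An irreducible table $P$ from a set $S$ of $k$ states to itself.
**Question:** Is there a nonempty word $c$ with $c\xrightarrow{P}c$?

The construction of Section 3 does not answer it, because it uses the depth as a clock that says when to repack. We cannot simply add this clock to the state, since a cyclic counter is not isotone.

Instead, we let the state hold the recent digits of an independent uniform sequence, and read the repacking times from these digits (Section 4.2). When the digits repeat with a short period, they cannot supply well-separated times. Such repetitions are unlikely at each step, so we can afford to use them for driving all labels to a state with positive holding probability. After that, repacking is free (Section 4.3). Finally, we arrange the digit sequences on a line so that adding a digit is an increasing map that compresses the line only slightly (Section 4.4).

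In Sections 4.1 to 4.4 we assume that $P(o,o)>0$ for some state $o$.

### 4.1 Choosing the constants

Let $g(o)=o$. For $x\ne o$, let $g(x)$ be the next state on a shortest path of positive transitions from $x$ to $o$. Then $g^k(S)=\{o\}$. Let $p$ be the product map of $P$, and put $\beta=p(g)/2$, so that $0<\beta\le\frac12$. Define a weight by
$$w(x,y)=1-\beta^{\,d(x,y)},\qquad d(x,y)=\min\{j\ge0: g^j(x)=g^j(y)\}.$$

**Lemma 9.** *Every distribution on maps $S\to S$ that gives $g$ probability at least $\beta$ is $\rho$-contracting, where $\rho=1-(1-\beta)\beta^k$.*

*Proof.* Let $d=d(x,y)\ge1$. The map $g$ lowers $d$ by one, and no pair has weight above $1-\beta^k$. So the expected weight of the image pair is at most
$$\beta(1-\beta^{d-1})+(1-\beta)(1-\beta^k)=w(x,y)-(1-\beta)\beta^k\le\rho\,w(x,y).\qquad\square$$

We now choose, in this order:

- an integer $M\ge1$ such that $\rho_1=\rho+2m/M$ is less than one;
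- a rational number $\kappa$ with $\rho_1<\kappa<1$;
- an integer $L\ge1$ with $4(k+1)(\rho_1/\kappa)^L\le1$;
- an integer $q\ge L/\beta$ such that $\lambda=(q-1)/q$ exceeds $\kappa$.

Put $R=2q^kL$. For a positive integer $r$ and $0\le a\le R+1$, let $r_a=\lceil r(\kappa M)^{-a}\rceil$. Thus $r_0=r$. Since $\lambda>\kappa$, we can take $r$ so large that
$$r_a\le2r(\kappa M)^{-a}\quad(a\le R+1),\qquad\quad\lceil r_a/\lambda\rceil\le M(r_{a+1}-1)\quad(a\le R).\tag{1}$$

### 4.2 Histories and cuts

A *history* is a sequence $h=(h_0,h_1,\dots)$ of digits from $\{0,\dots,q-1\}$, of which $h_0$ is the most recent. The preceding history is $Th=(h_1,h_2,\dots)$. The *key* of $h$ is $\sum_{i<k}h_iq^i$. We use the following notions.

- The history $h$ is *forced* if $h_0\in\{h_1,\dots,h_L\}$.
- The *streak* $j(h)$ is the largest $j\le k$ such that $h,Th,\dots,T^{j-1}h$ are all forced.
- The history $h$ is a *wipe* if $j(h)=k$.
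- It is a *marker* if the key of $T^Lh$ is strictly smaller than the key of $T^ih$ for all $i\in\{0,\dots,2L\}\setminus\{L\}$.
- It is a *cut* if it is a wipe, or if it is a marker and none of $Th,\dots,T^Lh$ is a wipe.
- The *age* $a(h)$ is the least $i\ge0$ such that $T^ih$ is a cut.

We will repack at the cuts. The next lemma is an elementary version of Krieger's marker lemma [Kri82].

**Lemma 10.** *Every history has age at most $R$. If $h$ is a cut but not a wipe, then $a(Th)\ge L$.*

*Proof.* Call the key of $T^ih$ the key at index $i$. Start at index $q^kL$. As long as some index within distance $L$ has a strictly smaller key, move to such an index. There are $q^k$ possible keys, so we make at most $q^k-1$ moves. We stop at an index $i^*$ with $L\le i^*\le R-L$.

Suppose first that no other index within distance $L$ of $i^*$ has the same key. Then $T^{i^*-L}h$ is a marker. Either it is a cut, or one of the $L$ histories preceding it is a wipe. In both cases $a(h)\le i^*$.

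Otherwise the keys at two indices $i$ and $i+e$ are equal, where $i\le i^*$ and $1\le e\le L$. Then $h_{i+t}=h_{i+t+e}$ for $0\le t<k$. So $T^ih$ is a wipe, and again $a(h)\le i^*$.

For the second claim, let $h$ be a cut but not a wipe, and let $1\le i\le L$. By definition, $h$ is a marker and $T^ih$ is not a wipe. If $T^ih$ were a marker too, the keys at indices $L$ and $L+i$ would each be smaller than the other. So none of $Th,\dots,T^Lh$ is a cut. □

### 4.3 Assigning words to histories

Let $\delta_g$ be the distribution concentrated on $g$. For a history $h$, put $\eta=|\{h_1,\dots,h_L\}|/q$, which is at most $\beta$. Define
$$p_h=\begin{cases}\delta_g&\text{if $h$ is forced,}\\[2pt](p-\eta\,\delta_g)/(1-\eta)&\text{otherwise.}\end{cases}$$
As $p(g)=2\beta$, this is a probability distribution with $p_h(g)\ge\beta$. Let $P_h$ be the table for which $p_h$ is a random map. With $Th$ fixed, exactly a fraction $\eta$ of the digits $h_0$ makes $h$ forced. Hence
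$$\frac1q\sum_{h_0=0}^{q-1}P_h=P\qquad\text{for every fixed }Th.\tag{2}$$

Let $E_j$ list each element of $g^j(S)$ once. By recursion on the age, define
$$V(h)=\begin{cases}E_{j(h)}&\text{if $h$ is a cut,}\\[2pt]V(Th)^{[p_h]}&\text{otherwise,}\end{cases}
\qquad\qquad C(h)=V(h)^{r_{a(h)}} .$$
The following lemma says that $C(h)$ has room for slightly more than all of $C(Th)$.

**Lemma 11.** *For every history $h$, with $a=a(Th)$, we have*
$$V(Th)^{\lceil r_a/\lambda\rceil}\xrightarrow{P_h}C(h).$$

*Proof.* Write $W(h)=V(Th)^{[p_h]}$, whether or not $h$ is a cut. We need two facts.

First, all letters of $V(h)$ and $W(h)$ lie in $g^{j(h)}(S)$. Suppose that this holds for $V(Th)$. If $h$ is not forced, then $j(h)=0$ and the statement for $W(h)$ is trivial. If $h$ is forced, then $W(h)=g(V(Th))^M$ has its letters in $g^{j(Th)+1}(S)\subseteq g^{j(h)}(S)$. The statement for $V$ holds at cuts by definition, so it holds everywhere by induction on the age. The statement for $W$ follows.

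Second, each $E_j$ has cost at most $k+1$. By Lemmas 7 and 9, each spreading multiplies the cost by at most $\rho_1M$. Thus
$$\Psi(W(h))\le(k+1)(\rho_1M)^{a+1}.$$

Now Lemma 6, Lemma 4 and (1) give
$$V(Th)^{\lceil r_a/\lambda\rceil}\xrightarrow{P_h}W(h)^{r_{a+1}} .$$
If $h$ is not a cut, the word on the right is $C(h)$. If $h$ is a cut, then $C(h)=E_{j(h)}^{\,r}$. By the first fact we can repack, provided that $W(h)^{r_{a+1}}$ has at most $r$ runs. There are two cases.

- If $h$ is a wipe, all letters equal $o$, and there is one run.
- Otherwise $a\ge L$ by Lemma 10. By Lemma 7, (1) and the second fact, the number of runs is at most
$$2r_{a+1}\Psi(W(h))\le4r(k+1)(\rho_1/\kappa)^{a+1}\le r.\qquad\square$$

The first $2L+k$ digits of $h$ determine $j(h)$, $p_h$ and whether $h$ is a cut. By Lemma 10, it follows that $a(h)$, $V(h)$, $C(h)$ and $P_h$ depend only on the first
$$\nu=R+2L+k$$
digits.

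### 4.4 Arranging the histories on a line

In the lexicographic ordering, adding a new digit compresses the set of histories by a factor $q$. Lemma 11 only allows a factor $1/\lambda$. We therefore use digits whose place values have ratio $\lambda$, in the spirit of rational base number systems [AFS08].

For $0\le i\le\nu$ and real $s\geq0$, put
$$\ell_i=(q-1)^iq^{\nu-i},\qquad D_i(s)=\lfloor s/\ell_i\rfloor\bmod q .$$
Let $\Lambda=(q-1)^\nu q^\nu$ and $K=q(q-1)\Lambda$. For $b\in\{0,\dots,q-1\}$, define
$$\theta_b(s)=\lambda s+b\Lambda .$$
Since $\lambda K+(q-1)\Lambda=K$, each $\theta_b$ is an increasing map of $[0,K)$ into itself.

For $0\le i<\nu$, we have $\ell_{i+1}=\lambda\ell_i$, and $q\ell_{i+1}$ divides $\Lambda$. Therefore
$$D_{i+1}(\theta_b(s))=D_i(s).\tag{3}$$
Moreover, $\Lambda/\ell_0=(q-1)^\nu$ is coprime to $q$. So, for fixed $s$,
$$b\mapsto D_0(\theta_b(s))\quad\text{is a permutation of }\{0,\dots,q-1\}.\tag{4}$$
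Thus a random $\theta_b$ shifts the old digits and adds a uniform new one.

The $\ell_i$ are integers, so all digits are constant on each *cell* $[z,z+1)$ with $z$ an integer. Give this cell the history $h^z=(D_0(z),\dots,D_\nu(z),0,0,\dots)$. Our word is
$$c=C(h^0)\,C(h^1)\cdots C(h^{K-1}).\tag{5}$$

### 4.5 The characterization

**Theorem 12.** *For an irreducible table $P$ on a finite set $S$, the following are equivalent.*

1. *$P(o,o)>0$ for some $o\in S$.*
2. *There is a nonempty word $c$ with $c\xrightarrow{P}c$. That is, $P$ is a lumping of an isotone table on a finite totally ordered set.*
3. *The stationary chain with table $P$ has the same distribution as $(\varphi(Z_t))_{t\ge0}$, for some function $\varphi$ and some time-homogeneous chain $Z$ with an isotone table on a finite totally ordered set.*

*Proof.* **1 implies 2.** Take the word $c$ of (5). Its factor $C(h^z)$ consists of $r_a$ copies of $V(h^z)$, where $a=a(h^z)$. Give these copies, from left to right, the *locations* $z+e/r_a$ for $0\le e<r_a$. Locations increase along $c$.

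Fix $b$. For each cell $z$, let $u_z$ be the concatenation of those copies whose location $s$ satisfies $\theta_b(s)\in[z,z+1)$. Since $\theta_b$ is increasing and maps $[0,K)$ into itself,
$$c=u_0u_1\cdots u_{K-1},$$
where some factors may be empty.

Consider a copy in $u_z$. By (3), the history of the cell in which it is located agrees with $Th^z$ in the first $\nu$ digits. So it is a copy of $V(Th^z)$, and its location is a multiple of $1/r_a$, where now $a=a(Th^z)$. The locations of the copies in $u_z$ are distinct and lie in a half-open interval of length $1/\lambda$. There are thus at most $\lceil r_a/\lambda\rceil$ of them.

By Lemmas 11 and 4, there is a lift of $P_{h^z}$ from $u_z$ to $C(h^z)$. Arranging these lifts block-diagonally gives an isotone table $Q_b$ from the positions of $c$ to themselves. The average
$$Q=\frac1q\sum_{b=0}^{q-1}Q_b$$
is isotone as well.

It remains to check the labels. Take a position with label $x$ in a copy with location $s$. Under $Q_b$, the next label has distribution $P_h(x,\cdot)$, where $h$ is the history of the cell containing $\theta_b(s)$. By (3), $Th$ does not depend on $b$. By (4), $h_0$ runs through all digits as $b$ does. By (2), the next label under $Q$ has distribution $P(x,\cdot)$. So $Q$ is a lift of $P$ from $c$ to $c$.

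**2 implies 3.** Start the lifted chain in a stationary distribution. Its labels form a stationary Markov chain with table $P$.

**3 implies 1.** Discard the states that $Z$ visits with probability zero. What remains is an isotone table $Q$ on a set $\{1,\dots,N\}$. We have $Q(1,1)=F(1\mid1)$, and for $i\ge2$,
$$Q(i,i)=F(i\mid i)-F(i-1\mid i)\ge F(i\mid i)-F(i-1\mid i-1).$$
Summing gives $\sum_iQ(i,i)\ge F(N\mid N)=1$. So $Q(i,i)>0$ for some $i$. With positive probability, $o=\varphi(i)$ then occurs twice in succession, whence $P(o,o)>0$. □

The letters of $c$ form a set closed under $P$, so every state occurs in $c$, and every initial distribution can be lifted. If $P$ is rational, so is the lift that we constructed.

The last part of the proof also bounds the size from below. A lift has $Q(i,i)\le P(c(i),c(i))$, so
$$|c|\ge 1/\max_xP(x,x).$$
The refinement in Table 1 attains this bound.

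### 4.6 Consequences

In continuous time the condition on holding probabilities disappears.

**Corollary 13.** *Every irreducible continuous-time Markov chain on a finite set is a lumping of a stochastically monotone continuous-time chain on a finite totally ordered set.*

*Proof.* Write the generator as $\alpha(P-I)$, where $\alpha$ exceeds all exit rates. Then $P$ is irreducible with positive diagonal, and it has a lift $Q$ from some word $c$ to $c$. Each $Q^j$ is a lift of $P^j$. So for every $t\geq0$,
$$e^{t\alpha(Q-I)}=\sum_{j\ge0}e^{-\alpha t}\frac{(\alpha t)^j}{j!}\,Q^j$$
is a lift of $e^{t\alpha(P-I)}$ from $c$ to $c$. □

**Corollary 14.** *A finite hidden Markov model whose hidden table is irreducible and has a positive diagonal entry has an isotone refinement with the same words and the same transition and emission tables at all times.*

*Proof.* Use Theorem 12 for the hidden variable. Let $E$ list the values of the observed variable, and give that variable the word $E^{|c|}$. Hidden position $i$ emits into the $i$th copy of $E$, using the emission probabilities of $c(i)$. □

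If the observed variable is left unsplit, the hidden arcs are still isotone and the observations keep their distribution. So the observations of such a model can never refute that the hidden dynamics are monotone, unless the number of hidden values or the emission table is restricted.

## 5 General Networks and Lower Bounds

We first show that every finite network has an isotone refinement, and that a small one exists if the influences are weak. We then show that Theorem 8 fails if several parents are allowed, and also if the overlap is dropped.

### 5.1 An upper bound

The *strength* $\gamma_{XY}$ of an arc $(X,Y)$ is the largest total variation distance between two rows of the table of $Y$ whose parent configurations differ only in $X$.

**Proposition 15.** *A network with $n$ variables, each with at most $k$ values, has an isotone refinement of size at most $2(k+1)^n$. If the strengths of the arcs entering each variable sum to at most $1/(2k)$, then size $4k$ suffices.*

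*Proof.* Treat the variables in topological order, and write $N_X=|c_X|$. Let $Y$ have values $0,\dots,k_Y-1$. For a parent configuration $\mathbf x$ and $u\ge0$, put
$$\phi_{\mathbf x}(u)=k_Y\lfloor u\rfloor+\min\{y:F(y\mid\mathbf x)>u-\lfloor u\rfloor\}.$$
For integers $j\geq0$ and values $y$, we have $\phi_{\mathbf x}(u)\le k_Yj+y$ exactly when $u<j+F(y\mid\mathbf x)$. So if $\mathbf x$ and $\mathbf x'$ agree outside $X$, then
$$\phi_{\mathbf x'}(u+\gamma_{XY})\ge\phi_{\mathbf x}(u).\tag{6}$$

Let $c_Y$ consist of $\lceil1+\sum_X\gamma_{XY}N_X\rceil$ copies of the word $0\,1\cdots(k_Y-1)$. Given parent positions $i_X$ with labels $\mathbf x$, let $Y$ take the position
$$1+\phi_{\mathbf x}\Big(\xi+\sum_X\gamma_{XY}\,i_X\Big),$$
where $\xi$ is uniform on $[0,1)$. The argument is uniform modulo one, so the label has the right distribution. By (6), raising some $i_X$ by one never lowers the result. Hence all arcs entering $Y$ are isotone.

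We have $N_Y\le k(2+\sum_X\gamma_{XY}N_X)$. As strengths are at most one, each new variable multiplies the quantity $2+\sum N_X$, summed over the variables treated so far, by at most $k+1$. This gives the first bound. The second follows from the same inequality by induction. □

### 5.2 Several parents

Consider the polytree with variables $X_0,\dots,X_n$ taking values in $\{0,1\}^2$, and further variables $A_t\in\{0,1\}$ and $B_t\in\{1,2,3\}$ for $1\le t\le n$. The variables $X_0$, $A_t$ and $B_t$ are roots with uniform priors. The parents of $X_t$ are $X_{t-1}$, $A_t$ and $B_t$. Let $\chi_1(x)=x_1$, $\chi_2(x)=x_2$ and $\chi_3(x)=x_1\oplus x_2$. With probability $9/10$ we set
$$X_t=\big(A_t,\chi_{B_t}(X_{t-1})\big),$$
and otherwise $X_t$ is drawn uniformly. Every entry of every table is at least $1/40$.

**Theorem 16.** *Every locally monotone refinement of this polytree has size at least $(6/5)^n$.*

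*Proof.* For a real function $f$ on positions, let $\operatorname{var}(f)=\sum_i|f(i+1)-f(i)|$. If $Q$ is isotone or antitone, then
$$\operatorname{var}(Qf)\le\operatorname{var}(f).\tag{7}$$
Indeed, $f$ is a constant plus $\sum_j(f(j+1)-f(j))\mathbf 1_{>j}$, and each $Q\mathbf 1_{>j}$ is monotone with values in $[0,1]$.

Let $c_t$ be the word of $X_t$, and let $\mu_t$ be its number of adjacent pairs with different letters. Then $\mu_0\ge3$. Two distinct elements of $\{0,1\}^2$ are separated by exactly two of the three functions $\chi_b$. So for each $t\geq1$ there is a $b$ with $\operatorname{var}(\chi_b\circ c_{t-1})\ge\frac23\mu_{t-1}$.

Fix $y=(y_1,y_2)$, and let $f_y$ indicate the positions of $c_t$ with label $y$. Fix positions of $A_t$ and $B_t$ with labels $y_1$ and $b$. These exist, since all priors are positive. For the resulting table $Q$ from $X_{t-1}$ to $X_t$, Definition 2 gives
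$$(Qf_y)(i)=\tfrac1{40}+\tfrac9{10}\,\mathbf 1\big[\chi_b(c_{t-1}(i))=y_2\big].$$
By (7), $\operatorname{var}(f_y)\ge\frac9{10}\cdot\frac23\mu_{t-1}=\frac35\mu_{t-1}$. The four numbers $\operatorname{var}(f_y)$ sum to $2\mu_t$. Hence $\mu_t\ge\frac65\mu_{t-1}$, and $|c_n|>\mu_n\ge(6/5)^n$. □

### 5.3 Tables without overlap

**Theorem 17.** *For every $N\geq1$, there is a network on a directed path, with three values per variable, that has no locally monotone refinement of size at most $N$.*

*Proof.* The values are the integers modulo three. Let $P_x$ be the table that changes $x$ to $x+1$ with probability $1/(2N)$ and otherwise changes nothing. Take a path with a uniform root and $3N$ arcs, whose tables are $P_0,P_1,P_2$, repeated $N$ times. Suppose that it has a locally monotone refinement of size at most $N$. By reversing words where necessary, from the root down, we may assume that the refinement is isotone.

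Represent each lift by a random nondecreasing map. With probability at least $1/2$, this map changes no label. Call the word obtained by shrinking each run to one letter the *reduced word*. It follows that the reduced word of each variable is a subsequence of that of its child. So the reduced word changes at most $N-1$ times along the path. Some three consecutive arcs, with tables $P_0,P_1,P_2$, therefore have the same reduced word $c$ at all their endpoints.

We claim that every occurrence of a letter $x$ in $c$ has a neighbour $x+1$. Consider the arc with table $P_x$. Colour a position black if its label is $x-1$, and white otherwise. The random map preserves colours, and its source and target have equally many runs of colours. So it maps the $i$th run of colours into the $i$th. An occurrence of $x$ without a neighbour $x+1$ is a complete white run. Its positions could then never receive the label $x+1$, contrary to the definition of $P_x$.

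By the claim, if $c$ starts with $x$, it must continue with $x+1$, then with $x+2$, and so on. Its last letter then violates the claim. □

## 6 Conclusion

Reordering alone often fails to make a network locally monotone. Once values may be split, a finite irreducible Markov chain can be made isotone, with finitely many values and a single table, exactly when it has a positive holding probability. Tree networks with a fixed bound on the number of values and a fixed overlap need only boundedly many copies. Networks with several parents per variable may need exponentially many.

These are representation results. The copies of a value are scattered through the ordering, so a refinement does not show that the original network is monotone for a natural ordering of its observable variables. Our words are also far too long for practical use, although Table 1 shows that short ones may exist. We leave open how long the shortest word in Theorem 12 must be, how hard it is to find, and which chains are lumpings of antitone chains.
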